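\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\ft}{\tilde f}
\newcommand{\xt}{\tilde x}
\newcommand{\eps}{\epsilon}
\newcommand{\eopp}{\hfill$\Box$\medskip}

\begin{document}
\title{An Information Bound for the False Zeros\\ of Local Smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the expected number of false change points of any smoother, linear or not, that uses only the data in a window and locates the true change points on the scale of that window. At the critical halfwidth, for i.i.d.\ errors with finite Fisher information, the local minimax bound is Riedel's formula for the minimum variance kernel, with the error variance replaced by the inverse information. The bound is sharp when the errors are centered and have finite variance. For Gaussian errors, an infinite regular grid and a polynomial signal, an exact version holds at every halfwidth and noise level.
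\end{abstract}

\section{Local Smoothers}

A curve estimate can be accurate and still show extrema or inflection points that the true curve, $f$, does not have. We call a zero of $f^{(\ell)}$ a change point. Mammen, Marron and Fisher (1992) and Mammen (1995) counted the false ones for kernel density estimates, and Riedel (1997a) took up regression and the heavy smoothing limit. Suppose that $f$ has change points $x_1,\ldots,x_K$ and is measured $N$ times, with design density $F'$ and Gaussian errors of variance $\sigma^2$. For a kernel $\kappa$ of halfwidth $h$, Riedel's asymptotic formula for the number, $\hat K$, of estimated change points is
\begin{equation}\label{R}
\E[\hat K]-K\approx 2\sum_{k=1}^K H\left(\sqrt{\frac{|f^{(\ell+1)}(x_k)|^2\,NF'(x_k)h^{2\ell+3}}{\sigma^2\|\kappa^{(\ell+1)}\|^2}}\right).
\end{equation}
Here $H(z)=\phi(z)/z+\Phi(z)-1$ is a decreasing function, $\phi$ and $\Phi$ are the standard normal density and distribution, and $\|\cdot\|$ is the $L_2$ norm. The kernel lives on $[-1,1]$, has unit integral, and vanishes at $\pm1$ together with its first $\ell$ derivatives. The best such kernel is the minimum variance kernel of M\"uller (1984), $\kappa_*(s)\propto(1-s^2)_+^{\ell+1}$, for which
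$$
V\equiv\|\kappa_*^{(\ell+1)}\|^2=\frac{(2\ell+2)!\,(2\ell+3)!}{2^{2\ell+3}\,[(\ell+1)!]^2}.
$$

This note determines how far (\ref{R}) can be lowered by using the same window of data in any other way. Running medians, local M-estimates and bandwidths selected inside the window are all allowed, provided that they locate the true change points to within ${\cal O}(h)$. When $h$ has the critical order $N^{-1/(2\ell+3)}$, the local minimax answer is (\ref{R}) with $\kappa=\kappa_*$ and with $1/\sigma^2$ replaced by the Fisher information of the errors. Theorem \ref{LB} gives the lower bound, and Theorem \ref{UB} shows that it is sharp for centered errors of finite variance. Thus nonlinear smoothing gains nothing for Gaussian errors, and gains a definite amount for every other such error law. Theorem \ref{EX} reaches the heavy smoothing limit, in the Gaussian polynomial model that underlies (\ref{R}).

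The earlier optimality results that we know compare linear smoothers with one another (M\"uller 1984, Richardson 2023, Wildi 2026). For arbitrary procedures, Hall and Ooi (2004) bound the size of a detectable mode. Alon and Feldheim (2014) show that every sliding window function of i.i.d.\ variables has monotone runs with positive probability. Neither work gives the least number of false zeros. Our proofs use the local asymptotic minimax method of Le Cam and H\'ajek (1972), with Hunt--Stein averaging. The new ingredient is Theorem \ref{FL}.

The measurements are $y_i=f(t_i)+\eps_i$, $i=1,\ldots,N$, with $t_i\in[0,1]$. We fix $\ell\ge0$, write $h=h_N$, and let $F_N$ be the empirical distribution of the $t_i$. We let $\PP_j$ be the polynomials of degree at most $j$, with $\PP_{-1}=\{0\}$.

\medskip\noindent{\bf Assumption A} {\em The $\eps_i$ are i.i.d., with an absolutely continuous density $g$ and $I\equiv\int g'^2/g<\infty$. The halfwidths satisfy $Nh^{2\ell+3}\to c\in(0,\infty)$. The star discrepancy, $D_N^*=\sup|F_N-F|$, satisfies $D_N^*/h\to0$, where $F\in C^1[0,1]$ and $F'>0$.}

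\medskip\noindent{\bf Assumption B} {\em The function $f$ is in $C^{\ell+1}[0,1]$, and $f^{(\ell)}$ has exactly $K\ge1$ zeros. Each zero, $x_k$, lies in $(0,1)$ and has $b_k\equiv f^{(\ell+1)}(x_k)\ne0$.}

\medskip
A {\em local smoother} is an estimate, $Z(t)$, of $f^{(\ell)}(t)$ on $[h,1-h]$ that is jointly measurable in $t$ and the data and depends only on the $y_i$ with $|t_i-t|\le h$. The rule may vary arbitrarily with $t$ and $N$. Set $S(t)=1\{Z(t)>0\}$. We define $\hat K$ as the least number of jumps of a step function that equals $S$ almost everywhere, with $\hat K=\infty$ if there is none. A continuous $Z$ has at least $\hat K$ zeros. For every $\tau>0$,
\begin{equation}\label{TV}
\hat K\ge\frac1{\tau h}\int_h^{1-h-\tau h}|S(t+\tau h)-S(t)|\,dt .
\end{equation}

A rule that ignores the data can have the right shape for one $f$. To exclude such rules, we fix any $\delta_N\to0$ with $\delta_N/h\to\infty$ and use the neighborhood
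$$
\FF_N=\Big\{f+\sum_{j=0}^{\ell}a_jt^j/j!\ :\ |a_j|\le\delta_N\Big\}.
$$
For large $N$, each $\ft\in\FF_N$ has exactly $K$ change points, $\xt_k$, and $\xt_k\to x_k$ uniformly. A sequence of smoothers {\em locates the change points} if, for each $k$,
\begin{equation}\label{LOC}
\lim_{|u|\to\infty}\ \limsup_N\ \sup_{\ft\in\FF_N}\Prob_{\ft}\big[S(\xt_k+uh)\ne1\{ub_k>0\}\big]=0 .
\end{equation}
This holds whenever $Z(t)-\ft^{(\ell)}(t)={\cal O}_P(h)$ uniformly in $t$ and $\ft$. Under Assumption A, $h$ is also the order of $(Nh^{2\ell+1})^{-1/2}$, the noise level of a kernel estimate.

\begin{lemma}\label{LAN}
Let Assumption A hold, let $w>0$, and let $\xi_N\in[wh,1-wh]$ converge to $x$. Put $s_i=(t_i-\xi_N)/h$, and let all sums run over $|s_i|\le w$.

\noindent i) If $\gamma$ has bounded variation, then $(Nh)^{-1}\sum\gamma(s_i)\to F'(x)\int_{-w}^w\gamma$.

\noindent ii) For a polynomial $q$, put $d_i=h^{\ell+1}q(s_i)$ and $\Lambda=cIF'(x)\int_{-w}^wq^2$. Then
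$$
\sum\ln\frac{g(\eps_i-d_i)}{g(\eps_i)}=\Delta_N(q)-\frac\Lambda2+o_P(1),\qquad
\Delta_N(q)\equiv-\sum d_i\frac{g'(\eps_i)}{g(\eps_i)}\Rightarrow N(0,\Lambda).
$$
iii) Shifting these measurements by amounts that are uniformly $o(h^{\ell+1})$ changes their joint law by $o(1)$ in total variation.
\end{lemma}

\noindent{\em Proof.} Integration by parts against $F_N-F$ (Koksma's inequality) shows that replacing the sum in i) by an integral against $N\,dF$ costs ${\cal O}(D_N^*/h)$. This gives i). Hence $\max|d_i|\to0$ and $I\sum d_i^2\to\Lambda$. Under these two conditions, ii) is the classical local asymptotic normality of location regression (H\'ajek and \v Sid\'ak 1967, Ch.~VI). For iii), sum the Hellinger bound $\int(\sqrt{g(y-d)}-\sqrt{g(y)})^2dy\le Id^2/4$ over the ${\cal O}(Nh)$ measurements. \eopp

Lemma \ref{LAN} reduces the data in a window to a few Gaussian statistics. The next section bounds the sign changes that any rule based on them must make.

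\section{A Lower Bound on Sign Changes}

If $G$ is standard normal and $b,\nu>0$, then
\begin{equation}\label{ABS}
\E|b+\nu G|=b\,[1+2H(b/\nu)].
\end{equation}
This identity suggests the argument. The number of crossings of a curve, integrated over all levels, is its total variation. The slope of a good smoother should be an unbiased estimate of $f^{(\ell+1)}$. By the Rao--Blackwell theorem, its mean absolute value should then be at least that of the least squares slope. The following result makes this idea work when only signs are available and no unbiasedness is assumed.

Fix $\mu,\nu>0$ and write $\phi_\nu(y)=\phi(y/\nu)/\nu$. For a bounded measurable function $\psi$ on $\mathbb R^2$, define
$$
\overline\psi(\theta,b)=\iint\psi(\alpha,\beta)\,\phi_\mu(\alpha-\theta)\,\phi_\nu(\beta-b)\,d\alpha\,d\beta .
$$
In our application, $\theta$ and $b$ are the local level and slope of $f^{(\ell)}$, and $\alpha$ and $\beta$ are their estimates.

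\begin{thm}\label{FL}
Let $\tau,b_0>0$, and let $a:\mathbb R^2\to[0,1]$ and $\psi:\mathbb R^2\to[-1,1]$ be measurable. Suppose that
\begin{equation}\label{FLUX}
\overline\psi(\theta,b)=\overline a(\theta+\tau b,b)-\overline a(\theta,b)\quad\mbox{for all }(\theta,b)\in\mathbb R^2,
\end{equation}
and that $\overline a(\theta,b_0)$ tends to $0$ as $\theta\to-\infty$ and to $1$ as $\theta\to+\infty$. Then
$$
\int\overline{|\psi|}(\theta,b_0)\,d\theta\ \ge\ \tau b_0\,[1+2H(b_0/\nu)].
$$
\end{thm}

\noindent{\em Proof.} The left side equals $\iint|\psi(\alpha,\beta)|\phi_\nu(\beta-b_0)\,d\alpha\,d\beta$, and we may assume that it is finite. Then $J(\beta)=\int\psi(\alpha,\beta)\,d\alpha$ is defined almost everywhere. By (\ref{ABS}), it suffices to prove that $J(\beta)=\tau\beta$ almost everywhere.

The functions $\overline a$ and $\overline\psi$ extend to entire functions on $\mathbb C^2$, where (\ref{FLUX}) continues to hold. Take $b=b_0+i\omega$ with $\omega$ real, so that
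\begin{equation}\label{CX}
\phi_\nu(\beta-b)=e^{\omega^2/2\nu^2}\,e^{i\omega(\beta-b_0)/\nu^2}\,\phi_\nu(\beta-b_0).
\end{equation}
By (\ref{FLUX}) and Cauchy's theorem,
$$
\int_{-M}^M\overline\psi(\theta,b)\,d\theta=\int_M^{M+\tau b}\overline a(\zeta,b)\,d\zeta-\int_{-M}^{-M+\tau b}\overline a(\zeta,b)\,d\zeta ,
$$
with the last two integrals taken along straight segments. Both $a$ and $1-a$ are nonnegative. Therefore (\ref{CX}) and its analog for $\phi_\mu$ give, on these segments,
$$
|\overline a(\zeta,b)|\le C\,\overline a({\rm Re}\,\zeta,b_0),\qquad
|1-\overline a(\zeta,b)|\le C\,[1-\overline a({\rm Re}\,\zeta,b_0)],
$$
where $C$ does not depend on $M$. As $M\to\infty$, the first segment contributes $\tau b$ and the second contributes $0$. Fubini's theorem, which applies by (\ref{CX}), now yields
$$
\int J(\beta)\,\phi_\nu(\beta-b)\,d\beta=\tau b=\int\tau\beta\,\phi_\nu(\beta-b)\,d\beta .
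$$
Since $\omega$ is arbitrary, (\ref{CX}) shows that the integrable function $[J(\beta)-\tau\beta]\phi_\nu(\beta-b_0)$ has zero Fourier transform. \eopp

Only the single slope $b_0$ enters the limiting conditions. Analytic continuation supplies the unbiasedness that the Rao--Blackwell argument needs.

We now restate the bound for sequences of experiments. Let $e_0,\ldots,e_{\ell+1}$ be polynomials such that $e_j$ has degree $j$, has the parity of $j$, and satisfies $e_j^{(j)}=1$. Expand $q\in\PP_{\ell+1}$ as $\sum q_je_j$, so that $q^{(\ell)}(s)=q_\ell+q_{\ell+1}s$. For a fixed $b_0>0$, put
$$
q^u(s)=b_0(s+u)^{\ell+1}/(\ell+1)!\,.
$$

\begin{cor}\label{SEQ}
Let $\{\Prob_{m,q}:q\in\PP_{\ell+1}\}$, $m=1,2,\ldots$, be experiments such that, under $\Prob_{m,0}$,
$$
\ln\frac{d\Prob_{m,q}}{d\Prob_{m,0}}=\sum_{j=0}^{\ell+1}\frac{q_jX_{m,j}-q_j^2/2}{\nu_j^2}+o_P(1),\qquad
X_m\Rightarrow N(0,{\rm diag}(\nu_j^2)).
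$$
Let $S^-$ and $S^+$ be statistics with values in $\{0,1\}$, and let $\tau>0$. Assume the following, with a) and b) holding for every $q$ as $m\to\infty$.

\noindent a) Adding a fixed element of $\PP_{\ell-1}$ to $q$ changes the law of $(S^-,S^+)$ by $o(1)$.

\noindent b) $\Prob_{m,q}[S^+=1]-\Prob_{m,q(\cdot+\tau)}[S^-=1]\to0$.

\noindent c) $\lim_{|u|\to\infty}\limsup_m\Prob_{m,q^u}[S^-\ne1\{u>0\}]=0$.

\noindent Then along a subsequence $\Gamma(u)=\lim\Prob_{m,q^u}[S^-\ne S^+]$ exists for every $u$, and
$$
\frac1\tau\int\Gamma(u)\,du\ \ge\ 1+2H(b_0/\nu_{\ell+1}).
$$
\end{cor}

\noindent{\em Proof.} Choose a subsequence along which $(S^-,S^+,X_m)$ converges in law under $\Prob_{m,0}$, and call the limit $(S^-,S^+,X)$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the triple also converges under each $\Prob_{m,q}$. In that limit the $X_j$ are independent $N(q_j,\nu_j^2)$, and the conditional law of $(S^-,S^+)$ given $X$ is unchanged.

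By a), the limit law of $(S^-,S^+)$ depends only on $(\theta,b)=(q_\ell,q_{\ell+1})$, so we may compute it with $q_0=\cdots=q_{\ell-1}=0$. Let $a$, $\psi$ and $\gamma$ be the conditional expectations, given $(X_\ell,X_{\ell+1})$, of $S^-$, $S^+-S^-$ and $|S^+-S^-|$. With $\mu=\nu_\ell$ and $\nu=\nu_{\ell+1}$, the limiting means of these three variables are $\overline a$, $\overline\psi$ and $\overline\gamma$. Replacing $q$ by $q(\cdot+\tau)$ sends $(\theta,b)$ to $(\theta+\tau b,b)$, so b) gives (\ref{FLUX}). The polynomial $q^u$ has $(\theta,b)=(b_0u,b_0)$, so c) gives the limits of $\overline a$. Finally, $\Gamma(u)=\overline\gamma(b_0u,b_0)$ and $\gamma\ge|\psi|$. Theorem \ref{FL} completes the proof. \eopp

\section{Least number of false change points}

We first treat the critical halfwidth. Define
$$
z_k^2=c\,I\,F'(x_k)\,b_k^2/V .
$$

\begin{thm}[Information bound]\label{LB}
Let Assumptions A and B hold. Every sequence of local smoothers that locates the change points satisfies
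\begin{equation}\label{MAIN}
\liminf_N\ \sup_{\ft\in\FF_N}\E_{\ft}[\hat K]-K\ \ge\ 2\sum_{k=1}^KH(z_k).
\end{equation}
The same holds with the supremum replaced by the average over uniformly distributed coefficients $a_0,\ldots,a_\ell$.
\end{thm}

\noindent{\em Proof.} We prove the averaged form, starting from a subsequence that attains the lower limit. Fix $\tau>0$ and $k$, and put $w=1+\tau/2$. We may assume that $b_0\equiv b_k>0$, since otherwise we replace $y$ by $-y$ and $S$ by $1-S$.

Draw $\ft$ uniformly from $\FF_N$. Let $\xi=\xt_k$, and let $r\in\PP_{\ell-1}$ be the Taylor polynomial of $\ft$ at $\xi$. We identify $r$ with its coefficients in the basis $t^j/j!$. Since $a_\ell=-f^{(\ell)}(\xi)$, the density of $\xi$ is $[b_0+o(1)]/2\delta_N$ on an interval of length asymptotic to $2\delta_N/b_0$. Given $\xi$, the polynomial $r$ is uniform on a cube of side $2\delta_N$. The center of the cube is the Taylor polynomial at $\xi$ of $f(t)-f^{(\ell)}(\xi)t^\ell/\ell!$, which is a Lipschitz function of $\xi$. Because $h/\delta_N\to0$, each of the following changes the law of $(\xi,r)$ by $o(1)$ in total variation:
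\begin{equation}\label{INV}
\xi\mapsto\xi+uh\ \ (u\mbox{ fixed}),\qquad
r\mapsto r+h^{\ell+1}p\Big(\frac{\cdot-\xi}h\Big)\ \ (p\in\PP_{\ell-1}\mbox{ fixed}).
\end{equation}
For the second map, note that the added coefficients are ${\cal O}(h^2)$.

For $q\in\PP_{\ell+1}$, keep this law for $(\xi,r)$ and generate the data as
\begin{equation}\label{MOD}
y_i=r(t_i)+h^{\ell+1}q\Big(\frac{t_i-\xi}h\Big)+\eps_i .
\end{equation}
Let $\Prob_{N,q}$ be the joint law of $\xi$, $r$ and the $y_i$ with $|t_i-\xi|\le wh$. By locality, $S^\pm=S(\xi\pm\tau h/2)$ are statistics in this experiment. Take the $e_j$ orthogonal on $[-w,w]$. Lemma \ref{LAN}(ii) holds along every sequence $\xi_N\to x_k$, and $\Delta_N$ is linear in $q$. Conditioning on $(\xi,r)$ therefore gives the expansion required in Corollary \ref{SEQ}, with $\nu_j^{-2}=cIF'(x_k)\int_{-w}^we_j^2$. The norm of the Legendre polynomial gives $\int_{-w}^we_{\ell+1}^2=w^{2\ell+3}/V$. Hence
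$$
b_0/\nu_{\ell+1}=z_kw^{\ell+3/2}.
$$

The second map in (\ref{INV}) proves a). To use the first map, consider the pair
$$
\Pi_u=\big(S(\xi+uh-\tau h/2),\ S(\xi+uh+\tau h/2)\big).
$$
Rewriting (\ref{MOD}) in terms of $\xi+uh$ replaces $q$ by $q(\cdot+u)$. Thus the law of $\Pi_u$ under (\ref{MOD}) is within $o(1)$ of the law of $(S^-,S^+)$ under $\Prob_{N,q(\cdot+u)}$. Taking $u=\tau$ proves b).

By Taylor's theorem, the true mean $\ft$ differs from the mean in (\ref{MOD}) with $q=q^0$ by $o(h^{\ell+1})$, uniformly on any range $|t-\xi|={\cal O}(h)$. By Lemma \ref{LAN}(iii), the law of $\Pi_u$ under the true averaged model is within $o(1)$ of the law of $(S^-,S^+)$ under $\Prob_{N,q^u}$. Thus (\ref{LOC}) proves c).

Apply Corollary \ref{SEQ} to each $k$ in turn, passing to further subsequences, and call the limits $\Gamma_k$. For fixed $M$ and large $N$, the intervals $[\xt_k-Mh,\xt_k+Mh]$ are disjoint. By (\ref{TV}) and bounded convergence, the limit of the average of $\E_{\ft}[\hat K]$ is at least $\sum_k\tau^{-1}\int_{-M}^M\Gamma_k$. Letting $M\to\infty$ gives the bound $\sum_k[1+2H(z_kw^{\ell+3/2})]$. Now let $\tau\to0$. \eopp

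All members of $\FF_N$ have the same $(\ell+1)$st derivative. The bound therefore applies even to a smoother that is told $f^{(\ell+1)}$ and $g$. To show that it is sharp, we use a local version of the one-step estimate of Bickel (1975).

\begin{thm}[Sharpness]\label{UB}
Let Assumptions A and B hold, and let the errors have mean zero and finite variance. For each $\eta>0$, there is a sequence of continuous local smoothers that locates the change points and satisfies
$$
\limsup_N\ \sup_{\ft\in\FF_N}\E_{\ft}[\hat K]-K\ \le\ 2\sum_{k=1}^KH(z_k)+\eta .
$$
\end{thm}

\noindent{\em Proof.} Fix $\tau\in(0,1)$ and put $w=1-\tau$. Choose a function $\chi$, equal to a constant plus a smooth function of compact support, such that
$$
\E[\chi(\eps_i)]=0,\qquad\E[\chi'(\eps_i)]=1,\qquad\sigma_\chi^2\equiv\E[\chi(\eps_i)^2]\le(1+\tau)/I .
$$
To obtain $\chi$, approximate $-g'/(Ig)$ in $L_2(g)$, use $\E[\chi']=-\int\chi g'$, and then center and rescale.

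Let $u$ be a point of the grid $\tau h\mathbb Z\cap[wh,1-wh]$, and put $s_i=(t_i-u)/(wh)$. Let $\hat p_u\in\PP_\ell$ be the least squares fit to the data with weights $(1-s_i^2)_+$. Its $\ell$th derivative is a linear functional of the data, which we call $L_u(y)$. Define
$$
Z(u)=L_u(y)+L_u\big(\chi(y_i-\hat p_u(t_i))\big),
$$
and interpolate linearly between grid points. Since $w+\tau=1$, this is a local smoother of halfwidth $h$. All estimates below are uniform in $u$ and $\ft$.

Lemma \ref{LAN}(i), applied to the normal equations, gives
\begin{equation}\label{EK}
L_u(y)=\frac1{NF'(u)(wh)^{\ell+1}}\sum_{|s_i|\le1}\big[\kappa_*^{(\ell)}(-s_i)+o(1)\big]\,y_i .
\end{equation}
Indeed, the limiting weight is $1-s^2$ times an element of $\PP_\ell$, and its $j$th moment is $\ell!\,\delta_{j\ell}$ for $j\le\ell$. These properties determine it, and $\kappa_*^{(\ell)}(-s)$ has them. Its moment of order $\ell+1$ vanishes by parity. As $L_u$ is exact on $\PP_\ell$, we obtain $L_u(\ft)=\ft^{(\ell)}(u)+o(h)$. The weights in (\ref{EK}) have absolute sum ${\cal O}(h^{-\ell})$ and sum of squares ${\cal O}(h^2)$.

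Put $d_i=\hat p_u(t_i)-\ft(t_i)$. Since $L_u(y)=L_u(\ft)+L_u(d)$,
$$
Z(u)=L_u(\ft)+L_u(\chi(\eps))+L_u(\rho),\qquad\rho_i=d_i+\chi(\eps_i-d_i)-\chi(\eps_i).
$$
Here $d_i$ is a deterministic term of size ${\cal O}(h^{\ell+1})$ plus a polynomial in $s_i$ whose coefficients have mean square ${\cal O}(1/Nh)={\cal O}(h^{2\ell+2})$. The bound $|\rho_i|\le C|d_i|$ gives $\E[L_u(\rho)^2]={\cal O}(h^2)$, and hence
\begin{equation}\label{MS}
\E\big[(Z(u)-\ft^{(\ell)}(u))^2\big]\le Ch^2 .
\end{equation}
This extends to the interpolated values and implies (\ref{LOC}). We also have $\rho_i=d_i[1-\chi'(\eps_i)]+{\cal O}(d_i^2)$, where the factors $1-\chi'(\eps_i)$ are bounded, centered and independent. Taking the random coefficients of $d_i$ outside the sum gives $L_u(\rho)={\cal O}_P(h^{\ell+2})$. Therefore
\begin{equation}\label{LIN}
Z(u)=\ft^{(\ell)}(u)+L_u(\chi(\eps))+o_P(h).
\end{equation}

The count $\hat K$ is at most the number of grid cells at whose ends $S$ differs. By Assumption B, $|\ft^{(\ell)}(u)|\ge C^{-1}\min_k|u-\xt_k|$. By (\ref{MS}) and Chebyshev's inequality, the cells farther than $Mh$ from every $\xt_k$ contribute at most $C_\tau/M$ to $\E[\hat K]$.

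For the remaining cells, take any sequence $\ft\in\FF_N$. Pass to a subsequence along which each rescaled grid, $v=(u-\xt_k)/h$, converges to a translate of $\tau\mathbb Z$. By (\ref{EK}), (\ref{LIN}) and the Lindeberg theorem, the finitely many values $Z(u)/h$ near $\xt_k$ converge jointly to the corresponding values of $b_kv+Y(v)$, where
$$
Y(v)=\frac{\sigma_\chi}{\sqrt{cF'(x_k)}}\int w^{-\ell-1}\kappa_*^{(\ell)}\Big(\frac{v-s}w\Big)\,dB(s)
$$
and $B$ is Brownian motion. The Gaussian process $Y$ is stationary and has continuously differentiable paths. Its derivative, $Y'(v)$, is independent of $Y(v)$ and has variance $\nu^2=\sigma_\chi^2V/[cF'(x_k)w^{2\ell+3}]$. The Leadbetter--Cryer formula (Cram\'er and Leadbetter 1967, Sec.~13.2) and (\ref{ABS}) give the expected number of zeros of $b_kv+Y(v)$ on the line:
$$
\E|b_k+\nu G|\int p_Y(b_kv)\,dv=1+2H(|b_k|/\nu),
$$
where $p_Y$ is the density of $Y(0)$. This bounds the expected number of sign changes on any grid. Letting $M\to\infty$, we find
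$$
\limsup_N\ \sup_{\FF_N}\E[\hat K]\le\sum_{k=1}^K\Big[1+2H\big(z_kw^{\ell+3/2}/\sqrt{1+\tau}\,\big)\Big].
$$
Choose $\tau$ small. \eopp

For Gaussian errors, $I=1/\sigma^2$, and (\ref{MAIN}) is (\ref{R}) with $\kappa=\kappa_*$. For every other density covered by Theorem \ref{UB}, $I\sigma^2>1$, and the optimal count is strictly smaller. For example, double exponential errors have $I\sigma^2=2$. Where (\ref{R}) with $\kappa_*$ gives $2H(1)\approx0.167$ false change points, the optimum is $2H(\sqrt2)\approx0.050$.

Riedel (1997a) is mainly concerned with heavy smoothing, where $Nh^{2\ell+3}\to\infty$ and (\ref{R}) is exponentially small. An additive error of $o(1)$ is then uninformative. In the Gaussian polynomial model we can remove the error altogether.

Let $t_i=i/N$ for all $i\in\mathbb Z$, let the errors be independent $N(0,\sigma^2)$, and fix $b_0>0$. The signals are
$$
f_{x,r}(t)=r(t)+b_0(t-x)^{\ell+1}/(\ell+1)!\,,\qquad x\in\mathbb R,\quad r\in\PP_{\ell-1}.
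$$
Each has one change point, at $x$. Fix a window length $n\ge\ell+1$, which corresponds to the halfwidth $h=(n+1)/2N$. Let $Z_j$ be any measurable function of $y_{j+1},\ldots,y_{j+n}$, possibly a different one for each $j$. Put $S_j=1\{Z_j>0\}$ and $\hat K=\sum_j|S_{j+1}-S_j|$. We average the count over the position of $x$ within one grid cell.

\begin{thm}[Exact form]\label{EX}
In this model, suppose that $\Prob_{x,r}[S_j\ne1\{t_j>x\}]\to0$ as $|t_j-x|\to\infty$, uniformly in $j$, $x$ and $r$. Then, for all $N$, $n$ and $\sigma$,
\begin{equation}\label{EXB}
\sup_{x_0,r}\ N\!\int_{x_0}^{x_0+1/N}\E_{x,r}[\hat K]\,dx-1\ \ge\ 2H(z),\qquad
z^2=\frac{Nb_0^2}{\sigma^2V}\prod_{i=-\ell-1}^{\ell+1}\Big(h+\frac i{2N}\Big).
\end{equation}
There is a linear smoother that satisfies the hypothesis and attains equality.
\end{thm}

\noindent{\em Proof.} Put $\tau=1/N$, and let $\bar t_j$ be the midpoint of $t_{j+1},\ldots,t_{j+n+1}$. Draw $J$ uniformly from $\{1,\ldots,m\}$. Independently, draw the coefficients of $r$ uniformly from $[-m^\ell,m^\ell]$. Generate data with mean $r(t)+q(t-\bar t_J)$, and let $\Prob_{m,q}$ be the law of $(J,r,y_{J+1},\ldots,y_{J+n+1})$. Set $(S^-,S^+)=(S_J,S_{J+1})$.

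Take the $e_j$ orthogonal on the $n+1$ points $t_i-\bar t_J$. The expansion in Corollary \ref{SEQ} is then exact, with $X_m$ the vector of least squares coefficients of $y-r$, and with $\nu_j^{-2}=\sigma^{-2}\sum_ie_j(t_i-\bar t_J)^2$. On $n+1$ consecutive integers, the monic orthogonal polynomial of degree $k$ has squared norm
$$
\frac{(k!)^4}{(2k)!\,(2k+1)!}\prod_{i=-k}^k(n+1+i)
$$
(Szeg\H o 1975, Sec.~2.8). With $k=\ell+1$, this gives $b_0/\nu_{\ell+1}=z$.

Adding an element of $\PP_{\ell-1}$ to $q$ shifts the coefficients of $r$ by ${\cal O}(m^{\ell-1})$, which proves a). Replacing $J$ by $J+1$ changes its law by $1/m$, which proves b). Under $q^u$ the signal is $f_{x,r}$ with $x=\bar t_J-u$, so the hypothesis proves c).

Now write $u=v+i\tau$, with $0\le v<\tau$ and $i\in\mathbb Z$. Then $\Prob_{m,q^u}[S^-\ne S^+]$ is within $|i|/m$ of the probability that $S_{J+i}\ne S_{J+i+1}$ when $x=\bar t_J-v$. Sum over $|i|\le M$, average over $v$, and let first $m$ and then $M$ tend to infinity. This shows that the supremum in (\ref{EXB}) is at least $\tau^{-1}\int\Gamma$. Corollary \ref{SEQ} gives the inequality.

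For equality, let $\hat b_j=\sum_{i=1}^{n+1}\lambda_iy_{j+i}$ be the $(\ell+1)$st derivative of the least squares fit from $\PP_{\ell+1}$ to $y_{j+1},\ldots,y_{j+n+1}$. It is $N(b_0,\nu_{\ell+1}^2)$, and $\sum\lambda_i=0$. Define
$$
Z_j=-\tau\sum_{i=1}^n(\lambda_1+\cdots+\lambda_i)\,y_{j+i}.
$$
Summation by parts gives $Z_{j+1}-Z_j=\tau\hat b_j$. Any $p\in\PP_\ell$ can be written as $[P(\cdot+\tau)-P]/\tau$ with $P\in\PP_{\ell+1}$, so this filter maps $p$ to $P^{(\ell+1)}=p^{(\ell)}$. Consequently $Z_j=b_0(t_j-x)+\zeta_j$, where $\zeta_j$ is a stationary Gaussian sequence whose law does not depend on $x$ or $r$. The hypothesis of the theorem follows. Moreover, for every $x_0$ and $r$, the averaged count equals
$$
\frac1{\tau b_0}\int\Prob\big[1\{\theta+\zeta_0>0\}\ne1\{\theta+\tau b_0+\zeta_1>0\}\big]\,d\theta
=\frac{\E|\hat b_0|}{b_0}=1+2H(z).
$$
\eopp

The product in (\ref{EXB}) is at most $h^{2\ell+3}$. Hence, in this model, the right side of (\ref{R}) with $\kappa=\kappa_*$ is a lower bound at every sample size and every halfwidth. If $h$ is bounded and $Nh\to\infty$, the two values of $z^2$ have ratio tending to one and differ by ${\cal O}(h^{2\ell+1}/N)$. The two bounds then agree to relative error $o(1)$, so neither the exponent nor the prefactor of (\ref{R}) can be improved. We have not proved the corresponding heavy smoothing statement for general $f$ or for non-Gaussian errors.

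The two-stage estimator of Riedel (1997b) obtains the correct shape by importing it from a pilot estimate with a much wider window. Theorem \ref{LB} shows that some information from outside a window of critical width is needed for the expected number of false change points to vanish. If the change points are to be located, no treatment of the data inside that window can bring the worst-case count below $2\sum_kH(z_k)$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. and Feldheim, O.~N. (2014). A note on general sliding window processes. arXiv:1402.1975.

Bickel, P.~J. (1975). One-step Huber estimates in the linear model. {\em J. Amer. Statist. Assoc.} 70, 428--434.

Cram\'er, H. and Leadbetter, M.~R. (1967). {\em Stationary and Related Stochastic Processes}. Wiley.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. {\em Proc. Sixth Berkeley Symp.} 1, 175--194.

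H\'ajek, J. and \v Sid\'ak, Z. (1967). {\em Theory of Rank Tests}. Academic Press.

Hall, P. and Ooi, H. (2004). Attributing a probability to the shape of a probability density. {\em Ann. Statist.} 32, 2098--2123.

Mammen, E. (1995). On qualitative smoothness of kernel density estimates. {\em Statistics} 26, 253--267.

Mammen, E., Marron, J.~S. and Fisher, N.~I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. {\em Probab. Theory Related Fields} 91, 115--132.

M\"uller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. {\em Ann. Statist.} 12, 766--774.

Richardson, S. (2023). A sharp Fourier inequality and the Epanechnikov kernel. arXiv:2310.09713.

Riedel, K.~S. (1997a). Improved asymptotics for zeros of kernel estimates via a reformulation of the Leadbetter--Cryer integral. Reposted as arXiv:1803.03896.

Riedel, K.~S. (1997b). Piecewise convex function estimation: pilot estimators. Reposted as arXiv:1803.03899.

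Szeg\H o, G. (1975). {\em Orthogonal Polynomials}, 4th ed. American Mathematical Society.

van der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

Wildi, M. (2026). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.

}
\end{document}
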